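# Exponential Lower Bounds and a Sharp Smoothness Threshold for Simulating Mirror Descent with Bregman Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries to the cost function are needed to compute the output at time $T$ of distributed mirror descent with Bregman damping. The compact convex constraint set and the smooth strongly convex generating function are fixed, and the cost is convex and $L$-smooth relative to the generating function. Without coupled constraints, polynomially many queries suffice if $L\le4$. If $L$ is bounded away from $4$ from above, the dimension is at least three, and the flow starts at a smooth boundary point, then every randomized method needs $\exp(\Omega(LT))$ queries for accuracy of order $T^{-3}$. With one coupled linear inequality that is active at an interior starting point, in dimension at least two, $\exp(\Omega(T))$ queries are needed for every $L>0$. The bounds concern computing the trajectory, not finding an optimal solution.

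## I. INTRODUCTION

Continuous-time algorithms for distributed optimization are run by numerical integration, often with inexact gradients. It therefore matters whether small errors stay small. For the classical Euclidean gradient and primal-dual flows, with or without projection, convexity makes the flow nonexpansive [2], [3]. A gradient error $\epsilon$ then moves the state at time $T$ by at most $\epsilon T$, whatever the smoothness of the cost.

Chen, Li, Xu, and Hong [1] proposed a mirror descent flow with Bregman damping (MDBD), which extends the projected output feedback of [4]. The damping is designed to keep the dual state bounded. The results stated in [1] are boundedness, convergence, and an ergodic $\mathcal O(1/t)$ rate. All of them compare a trajectory with an equilibrium. We ask how far they can be strengthened to comparisons between two trajectories, which is what a guarantee for numerical simulation requires.

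Several earlier results bear on this question. In the Euclidean case, MDBD follows the negative of Robinson's normal map [5]. Zhao and Li [6] gave a sufficient cocoercivity condition, with constant $1/4$, for this map to be monotone. It is also known that stability multipliers need not preserve incremental positivity [7]. In discrete time, Attia and Koren [8] proved exponential sensitivity of accelerated gradient descent. The closest work is that of Vansover-Hager, Schliserman, Schlisselberg, and Koren [9], who proved exponential sensitivity of mirror descent to its initialization. Their examples use either entropy with coordinates of small mass, or a nonquadratic regularizer and a domain chosen after the horizon and the perturbation size. Like the latter example, ours has a clock coordinate along which a transverse Hessian varies.

In this note the geometry is fixed in advance and may be Euclidean, and the lower bounds apply to every simulation method. There are three contributions.

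1. Without coupled constraints, MDBD amplifies errors at most polynomially when $L\le4$, for every smooth strongly convex generating function on a compact set (Theorem 1).
2. For every such generating function the constant $4$ is sharp, given dimension at least three and a start at a smooth boundary point. Above $4$, the logarithm of the query complexity at accuracy $cT^{-3}$ has order $LT$ (Theorem 2).
3. One coupled linear inequality, active at an interior starting point in dimension at least two, makes the complexity exponential for every $L>0$ (Theorem 3). This covers entropy on the simplex.

Section II collects preliminaries, and Section III defines the flows and the query model. Section IV proves the bounds, Section V specializes them to two standard geometries, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $[t]^+=\max\{t,0\}$, and $\preceq$ for the semidefinite order. The last coordinate vector of $\mathbb R^{n-1}$ is $e$. The map $P$ replaces the last coordinate $t$ of a vector by $[t]^+$, so it is the projection onto a half-space. Positive constants $c,C$ may change from line to line.

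### B. Convex analysis

Let $\phi$ be differentiable and strongly convex on a compact convex set $\Omega$. Put
$$\phi^*(y)=\max_{x\in\Omega}\{y^{\rm T}x-\phi(x)\},$$
and let $\Pi(y)$ be the maximizer. It is standard that $\Pi=\nabla\phi^*$ is globally Lipschitz. Moreover, $x=\Pi(y)$ if and only if $x\in\Omega$ and
$$r:=y-\nabla\phi(x)\in\mathcal N_\Omega(x),\tag{1}$$
where $\mathcal N_\Omega$ is the normal cone, a monotone operator.

### C. Periodic differential equations

Let $V(\sigma,X)$ be measurable and periodic in $\sigma$ and uniformly Lipschitz in $X$, with $V(\cdot,0)$ bounded. The *defect* of an absolutely continuous curve $X$ is the supremum of $\int\|X'-V(\sigma,X)\|\,d\sigma$ over intervals of length at most one. A periodic solution $X^\star$ of $X'=V(\sigma,X)$ is *attracting* if the period map is differentiable at $X^\star(0)$ and its derivative has spectral radius below one.

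**Lemma 1.** Let $X^\star$ be attracting. There is $C$ such that, for all small $\delta$, every curve on an interval $[0,\ell]$ with $X(0)=X^\star(0)$ and defect at most $\delta$ satisfies $\|X-X^\star\|\le C\delta$.

**Proof.** In a suitable norm, the period map locally contracts the distance to $X^\star(0)$ by a factor $q<1$. By Gronwall's inequality, the defect adds at most $C\delta$ per period. By induction, the distance at multiples of the period is at most $C\delta/(1-q)$. Gronwall's inequality covers the intermediate times. $\square$

## III. FORMULATION AND ALGORITHM

Agents $i=1,\dots,N$ on a connected undirected graph with weights $a_{ij}$ minimize $\sum_i f_i(x_i)$ subject to $x_i\in\Omega_i$ and $\sum_i g_i(x_i)\le0$. For smooth data and no equality constraints, MDBD [1] starts from $y_i=0$, $\gamma_i=\omega_i=0$ and evolves by
$$
\begin{aligned}
\dot y_i&=-\nabla f_i(x_i)-\lambda_i\nabla g_i(x_i)+\nabla\phi_i(x_i)-y_i,& x_i&=\Pi_i(y_i),\\
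\dot\gamma_i&=g_i(x_i)-\textstyle\sum_j a_{ij}(\omega_i-\omega_j)+\lambda_i-\gamma_i,& \lambda_i&=[\gamma_i]^+,\\
\dot\omega_i&=\textstyle\sum_j a_{ij}(\lambda_i-\lambda_j).
\end{aligned}
$$
We consider two cases. If there is no coupled constraint, each agent follows
$$\dot y=-\nabla f(x)+\nabla\phi(x)-y,\qquad x=\Pi(y),\tag{2}$$
with output $x$. If the agents have identical data and $g_i(x)=a^{\rm T}(x-x^0)$, then $\omega_i\equiv0$ on every graph, and each agent follows
$$\dot y=-\nabla f(x)-\lambda a+\nabla\phi(x)-y,\qquad \dot\gamma=a^{\rm T}(x-x^0)+\lambda-\gamma,\tag{3}$$
with output $(x,\lambda)=(\Pi(y),[\gamma]^+)$. Here $x^0=\Pi(0)$ is the starting point.

**Assumption 1.** The set $\Omega\subset\mathbb R^n$ is compact and convex with nonempty interior. The function $\phi$ is $C^\infty$ near $\Omega$, $\nabla^2\phi\succ0$ on $\Omega$, and $\nabla\phi(x^0)=0$.

The lower bounds for (2) and (3) use the next two assumptions, respectively.

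**Assumption 2.** $n\ge3$, $x^0\in\partial\Omega$, and $\partial\Omega$ is $C^\infty$ near $x^0$.

**Assumption 3.** $n\ge2$, $x^0$ is interior to $\Omega$, and $a\neq0$.

**Remark 1.** Adding a linear function to $\phi$ only translates $y$. Thus our results also describe the flow started at $y(0)=\nabla\phi(x^0)$ for any prescribed $x^0$. A substitution $x=x^0+Ax'$, $y'=A^{\rm T}y$ preserves the form of (2) and (3). In particular, a simplex can be treated in its affine hull, where the relative interior of every facet consists of smooth boundary points.

Let $\mathcal F_L$ be the class of $f\in C^\infty(\mathbb R^n)$ with
$$\|\nabla f\|\le1,\qquad 0\preceq\nabla^2f\preceq L\nabla^2\phi\quad\text{on }\Omega.$$
For these costs, (2) and (3) are globally Lipschitz systems.

A *simulation method* knows all data except $f$. It may adaptively query the value and all derivatives of $f$ at any point. Let $\mathcal Q_{\rm loc}(L,T,\varepsilon)$ be the least number of queries with which a randomized method, for every $f\in\mathcal F_L$, finds the output of (2) at time $T$ within $\varepsilon$ with probability at least $2/3$. Define $\mathcal Q_{\rm cpl}$ in the same way for (3). Throughout, $T\ge1$ and $0<\varepsilon\le1$.

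## IV. MAIN RESULTS

### A. Upper bounds

The Euclidean case of the first statement below rests on the inequality of [6]. For general $\phi$ we combine that inequality with a logarithmic bound on the length of the trajectory.

**Theorem 1.** Under Assumption 1, there is $C$, depending only on $\Omega,\phi,a$, such that the following hold.

(i) Let $f\in\mathcal F_4$. If an absolutely continuous curve $\tilde y$ with $\tilde y(0)=0$ satisfies (2) up to an additive error of norm at most $\epsilon$, then $\|\Pi(\tilde y(T))-x(T)\|\le CT^C\epsilon$. Moreover, $\mathcal Q_{\rm loc}(L,T,\varepsilon)\le CT^C/\varepsilon$ for $L\le4$.

(ii) For every $L$, both $\mathcal Q_{\rm loc}$ and $\mathcal Q_{\rm cpl}$ are at most $C\exp(C(1+L)T)/\varepsilon$.

**Proof.** (i) Since $\dot y=-y+O(1)$, both $y$ and $\dot y$ are bounded. At almost every time, (1) gives $r^{\rm T}\dot x=0$ and $\dot r^{\rm T}\dot x\ge0$. Hence
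$$\tfrac{d}{dt}f(x)=-(\dot y+r)^{\rm T}\dot x\le-\dot x^{\rm T}\nabla^2\phi(x)\dot x\le-c\|\dot x\|^2.$$
Let $x^\star$ minimize $f$ on $\Omega$. The nonnegative function $\phi^*(y)-y^{\rm T}x^\star+\phi(x^\star)$ has derivative
$$-(\nabla f(x)+r)^{\rm T}(x-x^\star)\le f(x^\star)-f(x).$$
Thus $f(x(t))-f(x^\star)\le C/t$, and $\int_t^{2t}\|\dot x\|^2\le C/t$. The Cauchy–Schwarz inequality on dyadic intervals gives
$$\int_0^T\|\dot x\|\,dt\le C\log(2T).\tag{4}$$

Let $\Delta y,\Delta x,\Delta r,\Delta g$ be the differences of $y,x,r,\nabla f(x)$ between the perturbed and the exact curve. Put $H=\nabla^2\phi(x(t))$, $\langle p,q\rangle_*=p^{\rm T}H^{-1}q$, and $D=\|\Delta y\|_*$. All four differences are $O(D)$, and
$$\Delta y=H\Delta x+\Delta r+O(D^2).$$
Averaging $\nabla^2f$ over a segment gives $\Delta g=G\Delta x$ with $0\preceq G\preceq4(1+CD)H$. Therefore $\|\Delta g\|_*^2\le4\Delta g^{\rm T}\Delta x+CD^3$. Since $\Delta r^{\rm T}\Delta x\ge0$,
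$$\langle\Delta g+\Delta r,\Delta y\rangle_*\ge\tfrac14\|\Delta g+2\Delta r\|_*^2-CD^3.$$
Using $\|\dot H\|\le C\|\dot x\|$, we obtain
$$\dot D\le C(\|\dot x\|D+D^2+\epsilon).$$
As long as $D\le1/T$, Gronwall's inequality and (4) give $D\le C_1T^{C_1}\epsilon$. If this bound is below $1/T$, it holds up to time $T$. Otherwise the claimed estimate follows from the boundedness of $\Omega$.

Euler's method with step $h\le1$ has bounded iterates, so its polygon satisfies (2) with error $O(h)$. This gives the query bound.

(ii) Both vector fields are $C(1+L)$-Lipschitz and have norm at most $C$ at the initial state. The standard error bound for Euler's method applies. $\square$

### B. Two bistable models

The lower bounds come from periodic systems that describe the motion transverse to a curve, measured in a unit that grows like $\exp(\beta\sigma)$. A *model* consists of a number $\beta>0$, a smooth periodic symmetric matrix $S(\sigma)\succ0$, and a bounded function $b(\sigma)$ with the same period.

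A model of *type I* has a parameter $\kappa\in\{0,1\}$, state $X=\xi\in\mathbb R^{n-1}$, output $P\xi$, and equation
$$\xi'=-\beta\xi-SP\xi-be-\kappa(\xi-P\xi).\tag{5}$$
A model of *type II* has a parameter $\alpha>0$, state $X=(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$, output $(\xi,[\eta]^+)$, and equations
$$\xi'=-\beta\xi-S\xi-(b+\alpha[\eta]^+)e,\qquad \eta'=-\beta\eta+\alpha e^{\rm T}\xi+[\eta]^+-\eta.\tag{6}$$
We set $\kappa=1$ for type II, and write $V(\sigma,X)$ for either vector field.

A model is *bistable* if $b$ is smooth and there are periodic Lipschitz curves $X^1,X^2$ and numbers $d\in(0,1]$, $\delta_1>0$ such that:

- the outputs of $X^1$ and $X^2$ are at least $4d$ apart at every $\sigma$;
- for $k=1,2$, every curve that starts at $X^k(0)$ and has defect at most $\delta_1$ stays within $d$ of $X^k$;
- for type II, $\eta^1(0)=\eta^2(0)=0$.

By Lemma 1, it suffices to find two attracting periodic solutions that have everywhere distinct outputs and satisfy the last condition. If $b$ is not smooth, we then replace it by a smooth $L^1$ approximation, which changes all defects arbitrarily little.

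**Lemma 2.** For $n\ge3$, $\kappa\in\{0,1\}$, and $L_1>4\kappa$, there is a bistable model of type I with $S\preceq L_1I$.

**Proof.** We first find smooth positive functions $u,m$ of a common period $\tau$ such that $h=(u+m)'+\kappa m$ satisfies
$$\int_0^\tau(uh+h^2/L_1)\,d\sigma<0.\tag{7}$$
On $[0,1)$ take $u=0$ and $m=\exp((L_1/2-\kappa)\sigma)$, so that $h=L_1m/2$. On $[1,\tau)$ take $m=0$, and let $u$ decrease linearly from $m_1=\exp(L_1/2-\kappa)$ to $1$. Then $u+m$ extends to a periodic Lipschitz function. Since $(m_1^2-1)/2=(L_1/2-\kappa)\int_0^1m^2$, the integral in (7) equals
$$\Big(\kappa-\frac{L_1}4\Big)\int_0^1m^2\,d\sigma+\frac{(m_1-1)^2}{L_1(\tau-1)}.$$
This is negative for large $\tau$. Convolving with a strictly positive smooth periodic approximate identity makes $u,m$ smooth and positive. It preserves (7), because $u$ and $h$ converge in $L^2$.

Let $2\mu>0$ be the mean of $-(uh+h^2/L_1)$, and put $\nu=-(uh+h^2/L_1)-\mu$. For small $\epsilon>0$, set
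$$W(\sigma)=\exp\Big(\epsilon^2\int_0^\sigma\nu\Big),\qquad\beta=\epsilon^2\mu.$$
In the plane of the last two coordinates, define
$$p=(1,\epsilon u),\qquad q=-\big(\epsilon^2\nu,\ \epsilon h+\epsilon^3\nu(u+m)\big).$$
Then $q^{\rm T}p-\|q\|^2/L_1=\epsilon^2\mu+O(\epsilon^4)>0$. Equivalently, $\|q-L_1p/2\|<L_1\|p\|/2$.

Identify this plane with $\mathbb C$ and put
$$S\xi=\tfrac{L_1}2\xi+\big(q-\tfrac{L_1}2p\big)\,\overline{\xi}/\overline p.$$
This real-linear map is symmetric, satisfies $Sp=q$, and has eigenvalues $L_1/2\pm\|q-L_1p/2\|/\|p\|\in(0,L_1)$. On the remaining coordinates let $S=L_1I/2$.

With $\hat b=\epsilon(Wm)'+\kappa\epsilon Wm$, direct substitution shows that both $\zeta^1=Wp$ and $\zeta^2=-\epsilon Wme$ solve
$$\zeta'=-SP\zeta-\hat be-\kappa(\zeta-P\zeta).$$
Hence $X^k=\exp(-\beta\sigma)\zeta^k$ are periodic solutions of (5) with $b=\exp(-\beta\sigma)\hat b$. Their outputs are $X^1\ne0$ and $0$.

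The last coordinate of $X^1$ is positive, so the linearization there is $-\beta I-S$. The last coordinate of $X^2$ is negative, so the linearization there is block triangular. Its diagonal blocks are a principal submatrix of $-\beta I-S$ and the scalar $-\beta-\kappa$. Both solutions are therefore attracting. $\square$

The second model is a forced oscillator with a one-sided restoring force. Coexisting periodic responses of such oscillators are classical [10]. We construct them directly, because the damping in (6) is also one-sided.

**Lemma 3.** For $n\ge2$, $\alpha>0$, and $L_1>0$, there is a bistable model of type II with $S\preceq L_1I$.

**Proof.** Consider the planar system
$$p'=A(\vartheta)p,\qquad A(\vartheta)=\begin{pmatrix}-q&-\alpha\vartheta\\ \alpha&\vartheta-1\end{pmatrix},\qquad p(0)=(1,0),$$
where $\vartheta$ is a $\pi$-periodic function of the polar angle $\varphi$ of $p$. For $q=0$,
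$$
\begin{aligned}
\varphi'&=\alpha-(1-\vartheta)\sin\varphi\,(\cos\varphi+\alpha\sin\varphi),\\
(\log\|p\|)'&=(1-\vartheta)\sin\varphi\,(\alpha\cos\varphi-\sin\varphi).
\end{aligned}
$$
First take $1-\vartheta=\epsilon$ on $(0,\arctan\alpha)$ and $\vartheta=1$ on the rest of $[0,\pi)$. For small $\epsilon>0$, a half-turn takes a time $\tau$ with $\alpha\tau$ slightly larger than $\pi$, and
$$p(\sigma+\tau)=-\exp(\beta\tau)p(\sigma)\quad\text{for some }\beta>0.\tag{8}$$
The matrix $\Gamma=\exp(\tau A(0))\exp(\tau A(1))$ has determinant $D=\exp(-\tau)$ and trace
$$(1+D)\cos\alpha\tau-\alpha(1-D)\sin\alpha\tau.$$
This trace lies strictly between $-(1+D)$ and $1+D$, so $\Gamma$ has spectral radius below one.

Now take $q\in(0,L_1)$ small. Approximate $\vartheta$ in $L^1$ by a smooth function with values in $(0,1)$ that equals $1/2$ near $\pi\mathbb Z$. We keep $1-\vartheta\le2\epsilon$ outside a small neighborhood of $\pi\mathbb Z$, so that $\varphi'\ge\alpha/2$. The numbers $\tau$ and $\beta\tau$ are integrals over $\varphi\in[0,\pi]$ and change arbitrarily little. Thus (8) and the spectral bound persist.

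Define
$$(\eta_1,\eta_2)=\begin{cases}(\vartheta,\vartheta-1)\,p_2,&p_2\ge0,\\(1-\vartheta,-\vartheta)\,p_2,&p_2\le0.\end{cases}$$
These functions are smooth and have simple zeros exactly on $\tau\mathbb Z$. They satisfy $\eta_1-\eta_2=p_2$ and $[\eta_1]^+-[\eta_2]^+=\vartheta p_2$. Put $w_k=(\eta_k'+\eta_k-[\eta_k]^+)/\alpha$. The equation for $p_2$ gives $w_1-w_2=p_1$. The equation for $p_1$ then shows that
$$\hat b=-w_k'-qw_k-\alpha[\eta_k]^+$$
does not depend on $k$. Hence $X^k=\exp(-\beta\sigma)(w_ke,\eta_k)$ are $2\tau$-periodic solutions of (6), with $S=qI$ and the bounded periodic function $b=\exp(-\beta\sigma)\hat b$. Their outputs differ by $\exp(-\beta\sigma)(p_1e,\vartheta p_2)\neq0$, and $\eta_k(0)=0$.

Because the zeros are simple, an initial deviation of size $h$ obeys the linearized equation except during a time $O(h)$ per period. So the period map is differentiable at $X^k(0)$. On the plane $(e^{\rm T}\xi,\eta)$ its derivative is similar to $\exp(-2\beta\tau)\Gamma$, and on the other coordinates it is $\exp(-2(\beta+q)\tau)I$. Both solutions are attracting. $\square$

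### C. Embedding a model in a convex problem

The next lemma realizes a bistable model with a time-independent convex cost. A small bump, hidden in one of many slabs, decides which of the two curves the flow follows.

**Lemma 4.** Let Assumption 1 hold. Consider either (2) under Assumption 2 with a bistable model of type I, or (3) under Assumption 3 with a bistable model of type II and $\alpha^2=a^{\rm T}\nabla^2\phi(x^0)^{-1}a$. Suppose $S\preceq L_1I$ and $L_2>L_1$. Then there are $\delta,c>0$ with the following property.

Let $T\ge1$. Let $R_0=1$ if $\kappa=1$, and let $R_0\ge1/\delta$ be arbitrary if $\kappa=0$. For some $M\ge\exp(cR_0T)$, there are a smooth function $f_*$ and costs
$$f_{kj}\in\mathcal F_{L_2R_0},\qquad k=1,2,\quad 0\le j<\lfloor\delta M\rfloor,$$
such that:

(i) $f_{kj}-f_*$ is supported in a closed slab $\Sigma_j$, and these slabs are disjoint;

(ii) $\|\nabla f_{1j}-\nabla f_{2j}\|\le1/M$ on $\Omega$;

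(iii) the outputs at time $T$ for $f_{1j}$ and $f_{2j}$ are at least $cT^{-3}$ apart.

**Proof.** Constants in $O(\cdot)$ depend only on $\Omega,\phi,a$ and the model. They do not depend on $\delta,T,R_0,j$. We fix $\delta$ small at the end.

By Remark 1 we may assume that $x^0=0$ and $\nabla^2\phi(0)=I$. We may also assume that the inward normal at $0$ is $(0,e)$ for type I, and that $a=\alpha(0,e)$ for type II. This changes norms by constant factors, which the choice of $\delta$ and $c$ absorbs. Write $x=(x_1,z)$ with $z\in\mathbb R^{n-1}$. For type II, read $P$ as the identity below.

*Step 1: a base curve.* For type I, let $\bar x(s)=(s,\bar z(s))$ be the curve in $\partial\Omega$ through $0$ with $\bar z(s)$ parallel to $e$. Then $\bar z(0)=\bar z'(0)=0$. Extend $\bar z$ from small $|s|$ to a smooth compactly supported function. For type II, let $\bar z=0$. Put
$$Z(x)=z-\bar z(x_1),\qquad\bar y(s)=\nabla\phi(\bar x(s)),\qquad v(s)=\exp(-Ks).$$
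Note that $\bar y'(0)=(1,0)$.

Let $l(s)$ consist of the last $n-1$ entries of $-v\bar y'$, and let $\psi'=-v\,\bar y'^{\rm T}\bar x'$. Near $0$ define
$$f_0(x)=\psi(x_1)+l(x_1)^{\rm T}Z(x)+\tfrac K2\|Z(x)\|^2.$$
Comparing derivatives in $z$ and along $\bar x$ gives
$$\nabla f_0(\bar x(s))=-v(s)\bar y'(s).\tag{9}$$
The Hessian of $f_0$ at $0$ is $KI$ plus a matrix independent of $K$. Fix $K$ so that it is positive definite. By cutting off the cubic Taylor remainder at a small radius, we make $f_0$ smooth on $\mathbb R^n$ with $cI\preceq\nabla^2f_0\preceq CI$. Equation (9) still holds for small $|s|$.

*Step 2: the scales.* Define a rate $R(\sigma)$ by
$$R\equiv1\quad(\kappa=1),\qquad \frac1{R(\sigma)}=\frac1{R_0}+\delta\exp\frac{\beta(\sigma-\ell-3)}6\quad(\kappa=0),$$
where $\ell$ is chosen so that $\int_0^\ell d\sigma/R=T$. Then $\ell\ge\max\{1,R_0T/2\}$. On $\mathcal I=[-2,\ell+3]$ we have
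$$1\le R\le R_0,\qquad R',R''=O(R),\qquad 1/R=\kappa+O(\delta).$$
Set
$$\theta=\frac\delta T,\qquad\Lambda=\frac R\theta,\qquad\rho(\sigma)=\delta^4\theta^3\exp(\beta(\sigma-\ell-3)),\qquad M=\exp(\beta\ell/6).$$
In both cases $\rho\Lambda^3\le\delta\exp(\beta(\sigma-\ell-3)/2)$. Thus $\Lambda\geq1$ and
$$\rho\Lambda^3\le\delta\ \text{ on }\mathcal I,\qquad M^3\rho\Lambda^3\le\delta\ \text{ for }-2\le\sigma\le3.\tag{10}$$
Relate $s$ and $\sigma$ by $ds/d\sigma=v(s)/\Lambda(\sigma)$ and $s(0)=0$. Since $\theta\int_{\mathcal I}d\sigma/R\le6\delta$, we have $s=O(\delta)$ on $\mathcal I$. The inverse function satisfies $\sigma'(s)=O(\Lambda)$ and $\sigma''(s)=O(\Lambda^2)$.

*Step 3: the costs.* Let $K_0=2+2\max_{k,\sigma}\|X^k(\sigma)\|$. Choose a smooth even function $\mathcal K$ that equals $t^2/2$ on a large interval, with $\mathcal K''$ compactly supported and $0\le\mathcal K''\le1$. Put
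$$\mathcal H(\sigma,\xi)=b(\sigma)e^{\rm T}\xi+\mathcal K\big(\|S(\sigma)^{1/2}\xi\|\big).$$
We take the interval so large that $\nabla_\xi\mathcal H=S\xi+be$ for $\|\xi\|\le K_0+1$. Everywhere, $0\preceq\nabla_\xi^2\mathcal H\preceq S$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-1,\ell+2]$, supported inside $\mathcal I$, and with $\chi',\chi''=O(1)$. Let $B\ge0$ be smooth, compactly supported in $(0,1)$, with integral one. Put $B_j(\sigma)=MB(M\sigma-j)$. For $0\le j<\lfloor\delta M\rfloor$, these functions have disjoint supports in $(0,\delta)$.

With $\sigma=\sigma(s)$, define
$$\Phi(s,Z)=\chi R\rho^2\,\mathcal H(\sigma,Z/\rho),\qquad\Psi_{kj}(s,Z)=-R\rho B_j\,Z^{\rm T}\xi^k(0),$$
and extend both by zero to all other $s$. Finally, set
$$f_*(x)=\theta f_0(x)+\Phi(x_1,Z(x)),\qquad f_{kj}(x)=f_*(x)+\Psi_{kj}(x_1,Z(x)).$$
Property (i) is immediate.

*Step 4: convexity and smoothness.* For large $\|\xi\|$, the function $\mathcal H$ is a constant plus a function homogeneous of degree one. Hence
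$$\partial_\sigma^i\nabla_\xi^m\mathcal H=O\big((1+\|\xi\|)^{1-m}\big).$$
Differentiating $\rho^2\mathcal H(\sigma,Z/\rho)$ in $\sigma$ applies the operator $2\beta+\partial_\sigma-\beta\xi^{\rm T}\nabla_\xi$ to $\mathcal H$, and this preserves the bounds. For $x\in\Omega$, $m\le1$, and $i+m\le2$, it follows that
$$\partial_s^i\nabla_Z^m\Phi=O(R\rho\Lambda^i),\qquad\partial_s^i\nabla_Z^m\Psi_{kj}=O(R\rho M^{i+1}\Lambda^i).$$
By (10) and $R=\theta\Lambda$, all these terms are $O(\delta\theta)$, and the first derivatives of $\Psi_{kj}$ are $O(\delta\theta/M)$. This proves (ii). It also gives $\nabla f_{kj}=O(\theta)$ and
$$\nabla^2f_{kj}=\theta\nabla^2f_0+(DZ)^{\rm T}(\nabla_Z^2\Phi)\,DZ+O(\delta\theta),$$
where $DZ$ is the Jacobian of $Z$. The middle term is positive semidefinite, so $f_{kj}$ is convex on $\Omega$.

Where the middle term is nonzero, $x_1=O(\delta)$ and $\|DZ\|=1+O(\delta)$. If $\|Z\|\le\delta$, then $\nabla^2\phi=I+O(\delta)$ and $\nabla_Z^2\Phi\preceq R_0L_1I$. If $\|Z\|>\delta$, then $\nabla^2_Z\Phi=O(R\rho/\delta)=O(\delta R_0)$. Hence $\nabla^2f_{kj}\preceq R_0(L_1+O(\delta))\nabla^2\phi$ on $\Omega$, and $f_{kj}\in\mathcal F_{L_2R_0}$.

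*Step 5: reduction to the model.* Write the solution for the cost $f_{kj}$ as
$$y=\bar y(s)+\rho(\sigma)(0,\xi),\qquad\sigma=\sigma(s),\tag{11}$$
where the first coordinate of $y$ determines $s$. For type II, also write $\gamma=\rho\eta$. Initially $\sigma=0$ and $X=0$. The following estimates hold as long as $0\le\sigma\le\ell+1$ and $\|X\|\le K_0$.

Put $p=x-\bar x(s)$. Since $\Pi(\bar y)=\bar x$, we have $p=O(\rho)$, and (1) gives
$$p+r=\rho(0,\xi)+O(\delta\rho).$$
For type II, $r=0$. For type I, the nearby boundary is a graph with slope $O(\delta)$, which leaves two possibilities:

- $r=0$ and $p_n\ge-O(\delta\rho)$;
- $p_n=O(\delta\rho)$ and $r=-\|r\|(0,e)+O(\delta\rho)$.

Either way, $(p,r)$ is within $O(\delta\rho)$ of a pair $(p',r')$ with $p'=P(p'+r')$. As $P$ is nonexpansive,
$$p=\rho(0,P\xi)+O(\delta\rho),\qquad r=\rho(0,\xi-P\xi)+O(\delta\rho).\tag{12}$$
Consequently $Z(x)=\rho(P\xi+O(\delta))$ and $\sigma(x_1)=\sigma+O(\rho\Lambda)$. By (10), $B_j(\sigma(x_1))=B_j(\sigma)+O(\delta)$.

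Let $E$ denote any term of size $O(\delta(1+B_j(\sigma)))$. At the point $(x_1,Z(x))$,
$$\nabla_Z(\Phi+\Psi_{kj})=R\rho\big(SP\xi+be-B_j\xi^k(0)+E\big).$$
Since $Z=O(\rho)$, we have $\partial_s\Phi=O(R\rho^2\Lambda)$ and, on its support, $\partial_s\Psi_{kj}=O(R\rho^2M^2\Lambda)$. Both are $O(\delta R\rho)$. Also $\theta\nabla f_0(x)=-\theta v\bar y'+O(\delta\rho)$ by (9).

Let $V_\xi$ be the $\xi$-component of $V$. Using (12) and $1/R=\kappa+O(\delta)$, we obtain
$$\dot y=\theta v\bar y'+R\rho\big[\big(0,\ V_\xi+\beta\xi+B_j\xi^k(0)\big)+E\big].$$
Compare this with the derivative of (11). The first coordinate gives $\dot s=\theta v+R\rho E$, so
$$\dot\sigma=R(1+\rho\Lambda E)=R(1+O(\delta)).\tag{13}$$
The other coordinates give
$$\tfrac d{dt}(\rho\xi)=R\rho\big(V_\xi+\beta\xi+B_j\xi^k(0)+E\big).$$
For type II, $R=1$ and $\frac d{dt}(\rho\eta)=\rho(\alpha e^{\rm T}\xi+[\eta]^+-\eta+O(\delta))$. Taking $\sigma$ as the independent variable and recalling that $\eta^k(0)=0$, we conclude for both types that
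$$X'=V(\sigma,X)+B_jX^k(0)+E.$$

*Step 6: separation.* Define
$$\tilde X(\sigma)=X(\sigma)+\Big(1-\int_0^\sigma B_j\Big)X^k(0).$$
This curve starts at $X^k(0)$ and equals $X$ for $\sigma\ge\delta$. It satisfies $\tilde X'=V(\sigma,X)+E$, so its defect is $O(\delta)$, which is at most $\delta_1$ for small $\delta$. Bistability gives $\|\tilde X-X^k\|\le d$. In particular $\|X\|\le K_0-1$, so the estimates continue up to $\sigma=\ell+1$.

By (13), $dt/d\sigma=1/R+\rho E/\theta$. By (10), the integral of the last term is
$$O(\delta\rho(\ell)/\theta)=O(\delta/R(\ell)).$$
Since $R$ is comparable to $R(\ell)$ on $[\ell-1,\ell+1]$, the phase at time $T$ is $\ell+O(\delta)$.

At that time, $Z(x)/\rho(\ell)$ for type I, or $(Z(x),\lambda)/\rho(\ell)$ for type II, is within $d+O(\delta)$ of the output of $X^k(\ell)$. For small $\delta$, the values for $k=1,2$ are therefore at least $d$ apart. The map $Z$ is Lipschitz and $\rho(\ell)=\delta^7\exp(-3\beta)T^{-3}$. This proves (iii). $\square$

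### D. Lower bounds

We finish with the standard hidden-bump argument of information-based complexity [11].

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $L_0>4$. There is $c>0$ such that, for all $L\ge L_0$ and $T\ge1$ with $LT\ge1/c$,
$$\mathcal Q_{\rm loc}(L,T,cT^{-3})\ge\exp(cLT).$$
Moreover, there are two costs in $\mathcal F_L$ whose gradients differ by at most $\exp(-cLT)$ on $\Omega$ and whose outputs at time $T$ are more than $2cT^{-3}$ apart.

**Proof.** Apply Lemmas 2 and 4 with $\kappa=0$, $L_1=1$, and $L_2=2$, and call the resulting constant $\delta_0$. If $L\ge2/\delta_0$, take $R_0=L/2$. If $L_0\le L<2/\delta_0$, use the lemmas instead with $\kappa=1$ and $4<L_1<L_2=L_0$. In both cases the costs lie in $\mathcal F_L$, and $M\ge\exp(c'LT)$ with $c'$ independent of $L$ and $T$. Put $J=\lfloor\delta M\rfloor$. For large $LT$ we have $J\ge1$, and the last assertion follows from Lemma 4(ii) and (iii).

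Choose the accuracy below half the separation in Lemma 4(iii), and draw $k,j$ uniformly. Run a deterministic method with at most $q$ queries on $f_*$. Its queries meet at most $q$ slabs. For every other $j$, it receives the same answers on $f_{1j}$ and $f_{2j}$, so it fails on at least one of them. Its success probability is thus at most $1/2+q/(2J)$. The same bound holds for randomized methods by averaging. Hence $q\ge J/3$, and the claim follows after decreasing $c$. $\square$

**Theorem 3.** Let Assumptions 1 and 3 hold. For every $L>0$ there is $c>0$ such that, for all $T\ge1/c$,
$$\mathcal Q_{\rm cpl}(L,T,cT^{-3})\ge\exp(cT).$$

**Proof.** Apply Lemmas 3 and 4 with $L_1=L/2$, $L_2=L$, and $R_0=1$. Then repeat the second paragraph of the proof of Theorem 2. $\square$

**Remark 2.** By Theorem 1(ii), the exponent $LT$ in Theorem 2 is optimal up to a constant, and so is the exponent $T$ in Theorem 3 for fixed $L$. Taking $T=1$ and $L\to\infty$ in Theorem 2 gives a statement at constant accuracy: under Assumptions 1 and 2, no fixed number of queries determines $x(1)$ within $c$ for all smooth convex $1$-Lipschitz costs.

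**Remark 3.** If the damping in (2) is multiplied by a gain $\kappa>0$, rescaling time moves the threshold to $L=4\kappa$. Thus a gain of $L/4$ guarantees polynomial error growth, and under Assumption 2 no smaller gain does.

## V. EXAMPLES

*Example 1.* Take $\phi=\frac12\|x\|^2$ and $\Omega=[-1,1]^2\times[0,1]$. Then (2) is the projected output feedback of [4] without coupling, $L$ is the usual smoothness constant, and Assumptions 1 and 2 hold at $x^0=0$.

For $L\le4$, the remainder terms in the proof of Theorem 1 vanish. A gradient error $\epsilon$ then moves the output by at most $\epsilon T$, just as for the projected gradient flow. For every fixed $L>4$ and large $T$, an exponentially small gradient error can move it by $cT^{-3}$. The projected gradient flow keeps the bound $\epsilon T$ on those same costs.

*Example 2.* The experiments in [1] use negative entropy on a simplex, with agents on a cycle. Entropy is not differentiable on the boundary, so it does not satisfy Assumption 1. However, the proof of Theorem 3 uses only three properties of $\phi$: it is smooth near $x^0$, its Hessian is uniformly positive definite in the interior, and $\Pi$ is Lipschitz. Entropy has all three in the affine hull of the simplex, and the initial state $y=0$ gives the barycenter $x^0$.

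Hence Theorem 3 holds for entropy on every simplex with at least three vertices, for every $a$ that is not a multiple of the all-ones vector, and on every connected graph. Here the Hessian bound defining $\mathcal F_L$ is imposed in the relative interior. The hard trajectories stay near the barycenter up to time $T$. Their sensitivity comes from the damped multiplier $\gamma$, and does not rely on coordinates of small mass as in [9].

## VI. CONCLUSIONS

For smooth strongly convex generating functions on compact sets, MDBD without coupled constraints can be simulated with polynomially many queries when the relative smoothness is at most four. In dimension at least three and from a smooth boundary point, this constant cannot be raised, and the complexity above it is exponential. In dimension at least two, one coupled linear inequality that is active at an interior starting point forces exponential complexity at every positive smoothness. We have not optimized the accuracy $T^{-3}$. We also leave open the uncoupled problem in dimension two or from an interior point, and problems coupled only by equalities.
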